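\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nuc}[1]{\|#1\|_*}
\newcommand{\rn}[1]{\|#1\|_{[r]}}
\newcommand{\A}{\mathcal A}
\newcommand{\W}{\mathbf W}
\newcommand{\R}{\mathbb R}

\title{The Exact Sample Complexity of Flatness Regularization\\ for Deep Matrix Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gatmiry et al.\ proved that, under the Restricted Isometry Property with constant $\delta$, the least Hessian trace of a deep linear network equals a power of the nuclear norm of its end-to-end matrix, up to normalization and a factor $1\pm\delta$. We replace the nuclear norm by a data-dependent norm for which the error is $O(\delta)$ times the \emph{squared} relative distance to any chosen matrix. This is accurate enough to locate the phase transition of the flattest interpolating network under Gaussian measurements. When the rank grows, the transition agrees to leading order with that of nuclear norm minimization. For $d\times d$ targets whose rank $r$ is fixed and exceeds an absolute constant, we determine the exact threshold $\alpha^*d$ for every depth and spectrum. It depends on the depth. For equal singular values, depth three needs strictly fewer than the $6rd$ measurements required by nuclear norm minimization. Every depth from five on needs strictly more.
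\end{abstract}

\section{Introduction}

SGD with label noise drifts along the set of interpolating networks toward points where the Hessian of the loss has small trace \citep{blanc,damian,li}. Matrix sensing is a model in which the statistical value of this bias can be measured. At depth two, the flattest interpolant recovers a low-rank target from an order-optimal number of measurements \citep{ding}. At every depth, Gatmiry, Li, Chuang, Reddi, Ma and Jegelka \citep{gatmiry} showed that it approximately minimizes the nuclear norm. When the number of measurements is comparable to the number of degrees of freedom of a target of fixed rank, their approximation loses a constant factor. It therefore cannot tell where recovery begins, or whether flatness is a better or worse regularizer than the nuclear norm. This paper addresses both questions.

\paragraph{Deep Matrix Factorization.} The setting is that of \citep{gatmiry}. A network of depth $L\ge2$ has layers $\W=(W_1,\dots,W_L)$, where $W_j\in\R^{d_j\times d_{j-1}}$ and $d_j\ge\min(d_0,d_L)$. Its end-to-end matrix is $E(\W)=W_L\cdots W_1$. Given a target $M^*\neq0$, measurements $A_i$ and labels $b_i=\ip{A_i}{M^*}$, the loss is
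\[
\mathcal L(\W)=\frac1n\sum_{i=1}^n\big(\ip{A_i}{E(\W)}-b_i\big)^2 .
\]

\paragraph{Flattest Interpolating Solutions.} Wherever $\mathcal L(\W)=0$,
\begin{equation}\label{eq:trace}
\tfrac12\tr\nabla^2\mathcal L(\W)=\frac1n\sum_{j=1}^L\sum_{i=1}^n\|W_{j-1}\cdots W_1A_i^\top W_L\cdots W_{j+1}\|_F^2 .
\end{equation}
We say that flatness regularization \emph{succeeds} if \eqref{eq:trace} has minimizers on $\{\mathcal L=0\}$ and all of them satisfy $E(\W)=M^*$. It \emph{fails} if some interpolating network is strictly flatter than every factorization of $M^*$.

\subsection{Main Results}

\begin{definition}[Induced Regularizer \citep{gatmiry}]
Let $F(M)$ be the infimum of the right side of \eqref{eq:trace} over $E(\W)=M$. Define its normalization $G\ge0$ by
$F(M)=L(d_0d_L)^{1/L}G(M)^{2(L-1)/L}$.
\end{definition}

The measurements satisfy $(1,\delta)$-RIP if $|\frac1n\sum_i\ip{A_i}{X}^2-\|X\|_F^2|\le\delta\|X\|_F^2$ for all $X$ of rank one. Under this condition, Theorem 1 of \citep{gatmiry} gives $|G(M)-\nuc M|=O(\delta)\nuc M$. Our first result refines this estimate by two orders. Put
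\[
\rn H=\nuc H+\sqrt r\,\|H\|_F .
\]
The constants $c,C,\delta_0,\alpha_0,r_0$ in the statements are absolute. In particular, they do not depend on $L$.

\begin{theorem}[Induced regularizer to second order]\label{thm:rip}
Assume $(1,\delta)$-RIP with $\delta\le\delta_0$, and let $M_0\ne0$ have rank $r$.
\begin{enumerate}
\item There are symmetric matrices $S_j,T_j$, within $C\delta$ of the identity in spectral norm, such that the norm $N(M)=\frac1{L-1}\sum_{j=1}^{L-1}\nuc{S_j^{1/2}MT_j^{1/2}}$ satisfies, for all $M$,
\[
|G(M)-N(M)|\le C\delta\,\min\Big\{1,\frac{\rn{M-M_0}}{\nuc{M_0}}\Big\}^2\,\nuc M .
\]
\item For all $M$, $\ \big|(G(M)-G(M_0))-(\nuc M-\nuc{M_0})\big|\le C\delta\,\rn{M-M_0}$.
\end{enumerate}
\end{theorem}

In the remaining results the $A_i$ have independent standard Gaussian entries. Nuclear norm minimization has its phase transition at $n\approx w^2$, where $w=w(M^*)$ is the Gaussian width of its descent cone \citep{crpw,almt}; see Section~\ref{sec:prelim}.

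\begin{theorem}[Phase transition for all shapes and ranks]\label{thm:coarse}
Let $L\ge2$, $\bar d=d_0+d_L$ and $n\ge C\bar d$. With probability at least $1-3e^{-\bar d}$, flatness regularization succeeds if $\sqrt n\ge w+C\sqrt{\bar d}$, and fails if $\sqrt n\le w-C\sqrt{\bar d}$.
\end{theorem}

Since $w^2\asymp r\bar d$, the relative width of this window is $O(r^{-1/2})$. For fixed rank the window is of the same order as the threshold, and the depth matters inside it. Let $L\ge3$, and let $p_1,\dots,p_r$ be the nonzero singular values of $M^*/\nuc{M^*}$. Put $q=\sum_lp_l^2\in[1/r,1]$ and $\theta=\frac{L-2}{L-1}$. For $\alpha>2r$ define
\begin{align}
\sigma^2(\alpha)&=\frac r\alpha+\frac{2(r^2+\theta^2rq-2\theta)}{\alpha(\alpha-2r)},
\qquad\qquad \sigma_c^2(\alpha)=\inf_{\rho>0}\,\sup_{v>0}\,\psi(\rho,v),\label{eq:sigma}\\
\psi(\rho,v)&=v\Big(\frac{\rho}{L-1}-v+\sum_{l=1}^r\frac{\beta p_lv}{v+\beta p_l/\alpha}\Big),
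\qquad \beta=\frac{L-3+1/\rho}{L-1}.\label{eq:psi}
\end{align}
The function $\sigma^2$ decreases strictly from $\infty$ to $0$, and $\sigma_c^2$ is nondecreasing. Their crossing point is
\[
\alpha^*=\inf\{\alpha>2r:\ \sigma^2(\alpha)<\sigma_c^2(\alpha)\}.
\]

\begin{theorem}[Exact threshold]\label{thm:exact}
Fix $L\ge3$, $r$ and $p$. Let $d_0=d_L=d\to\infty$ and $n/d\to\alpha>2r$. With probability tending to one, flatness regularization
\begin{enumerate}
\item fails if $\alpha<\alpha^*$;
\item succeeds if $\alpha>\max\{\alpha^*,\alpha_0\}$.
\end{enumerate}
Moreover $\alpha^*\ge5r$ for $r\ge2$. Hence $\alpha^*$ is the exact threshold for all $r\ge r_0$.
\end{theorem}

In this limit the threshold for nuclear norm minimization, and for depth two, is $6r$ (Section~\ref{sec:coarse}).

\begin{corollary}[Effect of depth]\label{cor:depth}
Let $r\ge r_0$. Uniformly in $L\ge3$ and $p$,
\[
\alpha^*=6r+4\theta^2q-\frac{8\theta}{3r}+O\Big(\frac qr\Big).
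\]
For $L\ge5$ and every spectrum, $\alpha^*>6r$. For $L=3$ and equal singular values, $\alpha^*$ is the larger root of $\alpha^2-(6r+1/r)\alpha+8$, and $\alpha^*<6r$.
\end{corollary}

Thus there is a range of sample sizes, of length proportional to $d$, in which the flattest three-layer network recovers the target exactly and the minimum nuclear norm solution does not.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Regularizer & Singular values & Threshold for $n/d$\\
\midrule
Nuclear norm, or flatness with $L=2$ & any & $6r$\\
Flatness with $L=3$ & equal & $6r-\frac1{3r}+O(r^{-2})$\\
Flatness with $L=3$ & any & $6r+q-\frac4{3r}+O(q/r)$\\
Flatness with $L\ge5$ & any & at least $6r+q/4-O(q/r)$\\
\bottomrule
\end{tabular}
\caption{Recovery thresholds for square targets of fixed rank $r\ge r_0$.}
\end{table}

\section{Related Work}

\paragraph{Flatness Regularization in Matrix Sensing.} Ding, Drusvyatskiy, Fazel and Harchaoui \citep{ding} identified the depth-two regularizer as a weighted nuclear norm, and deduced exact recovery from $O(r\bar d)$ measurements. St\'ephanovitch and Stromme \citep{ss} proved that label noise SGD approaches this solution at depth two, and asked for a quantitative account of depth. The closest result for deeper networks is \citep{gatmiry}, which gives an error bound $\tilde O(\nuc{M^*}^2\bar d/n)$. These papers do not determine a threshold. We use the weighted norms of \citep{ding}, one for each hidden layer, and the AM--GM step across layers from \citep{gatmiry}.

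\paragraph{Sharpness of Linear Networks.} Flattest factorizations in regression and in fully observed matrix factorization are studied in \citep{mulayoff,kamber,xu,fang}. Those works compare factorizations of a fixed predictor, whereas here flatness has to select the predictor.

\paragraph{Phase Transitions of Convex Recovery.} Gaussian width governs recovery by a fixed convex regularizer \citep{gordon,crpw,almt}; see also \citep{dgm}. Theorem~\ref{thm:coarse} combines that method with Theorem~\ref{thm:rip}. Theorem~\ref{thm:exact} needs more, because $G$ need not be convex and depends on the same measurements that define the constraints. Its proof adapts the least-squares certificate of Cand\`es and Recht \citep{cr}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.} We write $k=L-1$, $\A H=(\ip{A_i}H)_{i\le n}$, and $\|\cdot\|$ for the spectral or Euclidean norm. For $0\neq P\succeq0$ let $\bar P=P/\tr P$. Choose bases in which $M^*=U\Sigma V^\top$, where $\Sigma$ is positive diagonal and $U,V$ consist of the first $r$ basis vectors. Matrices split accordingly into blocks $H_{11},H_{12},H_{21},H_{22}$. The directional derivative of the nuclear norm at $M^*$ is $f(H)=\tr H_{11}+\nuc{H_{22}}$. A matrix with zero $22$ block has rank at most $2r$, so
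\begin{equation}\label{eq:rn}
\rn H\le\nuc{H_{22}}+(1+\sqrt2)\sqrt r\|H\|_F\le f(H)+4\sqrt r\|H\|_F .
\end{equation}

\paragraph{Gaussian Comparison.} For a compact set $\mathcal S$ of matrices of unit Frobenius norm, let $w(\mathcal S)=\mathbb E\max_{H\in\mathcal S}\ip{A_1}H$. The width in Theorem~\ref{thm:coarse} is that of $\mathcal S_0=\{\|H\|_F=1,\ f(H)\le0\}$. By Gordon's inequalities \citep{gordon} and Gaussian concentration, each of the following holds with probability at least $1-e^{-s^2/2}$:
\begin{equation}\label{eq:gordon}
\begin{gathered}
\min_{H\in\mathcal S}\|\A H\|\ge\sqrt n-1-w(\mathcal S)-s,\qquad
\max_{H\in\mathcal S}\|\A H\|\le\sqrt n+w(\mathcal S)+s,\\
\min_{\|\lambda\|=1}\max_{H\in\mathcal S}\ip\lambda{\A H}\ge w(\mathcal S)-\sqrt n-s .
\end{gathered}
\end{equation}
We also use the Sudakov--Fernique inequality with drift \citep{vitale}: of two Gaussian processes with the same mean function, the one with larger increment variances has the larger expected supremum.

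\paragraph{Random Matrices.} We need two known limit laws.
\begin{enumerate}
\item[(MP)] Let $\xi_{il}\in\R^d$ be independent standard Gaussian vectors and $n/d\to\alpha>1$. The spectrum of $\frac1n\sum_{i,l}p_l\xi_{il}\xi_{il}^\top$ lies within $o(1)$ of $[(1-\alpha^{-1/2})^2,(1+\alpha^{-1/2})^2]$, since this matrix is an average of Wishart matrices. Its spectral law converges to a law $\mu$. For $z<\min\operatorname{supp}\mu$, the number $m=\int\frac{d\mu(s)}{s-z}$ satisfies $z=-1/m+\sum_lp_l/(1+p_lm/\alpha)$ \citep{mp}.
\item[(CH)] Let $\tilde S,\tilde T\succ0$ have size $d(1+o(1))$, spectra bounded away from $0$ and $\infty$, and the same limiting spectral law $\nu$. Let $\Gamma$ be independent of them, with i.i.d.\ $\mathcal N(0,1/d)$ entries. The squared singular values of $\tilde S^{-1/2}\Gamma\tilde T^{-1/2}$ have a limit law. For every $x$ to the right of its support there is $a\in(0,\min\operatorname{supp}\nu)$ with $ax=\int\frac{d\nu(s)}{s-a}$.
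\end{enumerate}
Statement (CH) follows from Propositions 1.1 and 3.1 and Theorem 3.1 of \citep{ch}. In their notation $a=-\delta(x)$, which is positive and continuous, avoids $\operatorname{supp}\nu$, and tends to zero as $x\to\infty$.

\section{Exact Formulation through Gram Matrices}\label{sec:exact}

Define $\Phi(P)=\frac1n\sum_iA_iPA_i^\top$, its adjoint $\Phi^*(Q)=\frac1n\sum_iA_i^\top QA_i$, and $B(P,Q)=\ip{\Phi(P)}Q$. A \emph{Gram pair} of $M$ is $(P,Q)=(YY^\top,XX^\top)$, where $M=XY^\top$ with any inner dimension. Equivalently, $\left(\begin{smallmatrix}Q&M\\M^\top&P\end{smallmatrix}\right)\succeq0$. A \emph{chain} of $M$ is a list of Gram pairs $(P_j,Q_j)_{j\le k}$, completed by $P_0=I/d_0$ and $Q_L=I/d_L$. The pairs in a chain may be chosen independently of each other.

\begin{lemma}\label{lem:chain}
$G(M)^{2k}$ is the infimum of $\prod_{j=1}^LB(P_{j-1},Q_j)$ over chains of $M$. If this infimum is positive and attained, then $F(M)$ is attained.
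\end{lemma}

\begin{proof}
Cutting a network after each hidden layer gives a chain. The $j$th term of \eqref{eq:trace} is $B(P_{j-1},Q_j)$, multiplied by $d_0$ if $j=1$ and by $d_L$ if $j=L$. So AM--GM shows that $G(M)^{2k}$ is at least the infimum.

Conversely, let $M=XY^\top\neq0$. Projecting the inner space onto the row space of $Y$, and then onto the row space of the new $X$, preserves $M$. It can only decrease the Gram matrices in the semidefinite order, and it leaves both factors with full column rank. Since $B$ is monotone on positive semidefinite matrices, it suffices to consider chains built from such factorizations $M=X_jY_j^\top$. Then $Y_j^\top=W_jY_{j-1}^\top$ for invertible matrices $W_j$, $2\le j\le k$. Together with $W_1=Y_1^\top$ and $W_L=X_k$, padded with zeros, these form a network realizing the chain. Rescaling $W_j$ by $c_j$, with $\prod c_j=1$, multiplies the $j$th term by $c_j^{-2}$. We can thus make all terms equal, or make their sum arbitrarily small if one of them vanishes.
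\end{proof}

Call symmetric matrices \emph{admissible} if their spectra lie in $[1/20,20]$. For admissible $S,T$ and $K=S^{1/2}MT^{1/2}$, let
\begin{gather*}
N_{S,T}(M)=\nuc K,\qquad \ell_{S,T}(P,Q)=\tfrac12(\ip TP+\ip SQ),\\
Z_{S,T}(M)=\big(T^{-1/2}(K^\top K)^{1/2}T^{-1/2},\ S^{-1/2}(KK^\top)^{1/2}S^{-1/2}\big).
\end{gather*}
The nuclear norm of a pair means the sum of its two nuclear norms. The next lemma is proved in Appendix~\ref{app:weighted}.

\begin{lemma}\label{lem:weighted}
Let $S,T,S',T'$ be admissible, $\eta=\|S-S'\|+\|T-T'\|$ and $\operatorname{rank}M_0\le r$.
\begin{enumerate}
\item[(a)] The minimum of $\ell_{S,T}$ over Gram pairs of $M$ is $N_{S,T}(M)$, and every Gram pair $Z$ of $M$ satisfies $\nuc{Z-Z_{S,T}(M)}^2\le C\ell_{S,T}(Z)\,(\ell_{S,T}(Z)-N_{S,T}(M))$.
\item[(b)] $\nuc{Z_{S',T'}(M)-Z_{S,T}(M_0)}\le C\rn{M-M_0}+C\eta\nuc{M_0}$.
\item[(c)] $|(N_{S,T}-N_{S',T'})(M)-(N_{S,T}-N_{S',T'})(M_0)|\le C\eta\rn{M-M_0}$.
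\end{enumerate}
\end{lemma}

By (a), for $M\neq0$ the minimum of $\ip TP\ip SQ$ over Gram pairs is $N_{S,T}(M)^2$. It is attained exactly at the rescalings $(cP,Q/c)$ of $Z_{S,T}(M)$.

\paragraph{The Tangent Norm.} Let $(P_j^0,Q_j^0)$ be an optimal chain of $M_0\neq0$, and suppose that
\[
S_j=\Phi(\bar P^0_{j-1}),\qquad T_j=\Phi^*(\bar Q^0_{j+1})\qquad(1\le j\le k)
\]
are admissible. The $j$th pair enters the product in Lemma~\ref{lem:chain} only through $\ip{T_j}{P_j^0}\ip{S_j}{Q_j^0}$. By optimality it is a rescaling of $Z_{S_j,T_j}(M_0)$. Put $N_j=N_{S_j,T_j}$ and
\begin{equation}\label{eq:N}
N(M)=\frac{G(M_0)}k\sum_{j=1}^kx_j,\qquad x_j=\frac{N_j(M)}{N_j(M_0)} .
\end{equation}
Regrouping factors gives, for every chain of $M\ne0$,
\begin{equation}\label{eq:cross}
\frac{\prod_{j=1}^LB(P_{j-1},Q_j)}{G(M_0)^{2k}}
=\prod_{j=1}^k\frac{\ip{T_j}{P_j}\ip{S_j}{Q_j}}{N_j(M_0)^2}\ \prod_{j=2}^k\chi_j,
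\qquad
\chi_j=\frac{B(P,Q)B(P^0,Q^0)}{B(P^0,Q)B(P,Q^0)},
\end{equation}
where $(P,Q,P^0,Q^0)=(\bar P_{j-1},\bar Q_j,\bar P^0_{j-1},\bar Q^0_j)$. These cross ratios have no first-order term, because bilinearity gives
\begin{equation}\label{eq:chi}
\chi_j-1=\frac{B(P-P^0,Q-Q^0)B(P^0,Q^0)-B(P^0,Q-Q^0)B(P-P^0,Q^0)}{B(P^0,Q)B(P,Q^0)} .
\end{equation}
Insert the chain $(Z_{S_j,T_j}(M))_j$ into \eqref{eq:cross}, and apply Lemma~\ref{lem:weighted}(b) and AM--GM. Without any RIP assumption, we obtain
\begin{equation}\label{eq:local}
G(M)\le N(M)+O(\|M-M_0\|_F^2)\quad\text{as }M\to M_0,
\end{equation}
with a constant depending on $M_0$ and the measurements.

\section{Results for Measurements with RIP}

\begin{proof}[Proof of Theorem~\ref{thm:rip}]
By homogeneity assume $\nuc{M_0}=1$. Put $t=\rn{M-M_0}$ and $\tau=\min\{1,t\}$. Expanding symmetric $P,Q$ in eigenvectors, RIP gives
\begin{equation}\label{eq:Brip}
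|B(P,Q)-\tr P\tr Q|\le\delta\nuc P\nuc Q .
\end{equation}
So $\Phi(\bar P)$ and $\Phi^*(\bar Q)$ are always within $\delta$ of $I$, and the product in Lemma~\ref{lem:chain} is within factors $(1\pm\delta)^L$ of $\prod_{j\le k}\tr P_j\tr Q_j$. After normalizing $\tr P_j=\tr Q_j$, compactness shows that every nonzero matrix has an optimal chain. Also $G(M_0)=1+O(\delta)$. We take $N$ from \eqref{eq:N}. It has the stated form, since the factors $G(M_0)/N_j(M_0)=1+O(\delta)$ can be absorbed into the weights.

Part 1 is trivial for $M=0$. For a chain of $M\neq0$, let $\Delta\le2$ be the largest of the distances $\nuc{\bar P_j-\bar P_j^0}$ and $\nuc{\bar Q_j-\bar Q_j^0}$. The differences in \eqref{eq:chi} are traceless, so \eqref{eq:Brip} gives $|\chi_j-1|\le C\delta\Delta^2$. We bound $\Delta$ for two chains, using $\nuc{\bar P-\bar P'}\le2\nuc{P-P'}/\tr P'$.

For the chain $(Z_{S_j,T_j}(M))_j$, Lemma~\ref{lem:weighted}(b) gives $\Delta\le C\tau$. In an optimal chain of $M$, the $j$th pair is a rescaling of $Z_{S_j',T_j'}(M)$, where $S_j'=\Phi(\bar P_{j-1})$ and $T_j'=\Phi^*(\bar Q_{j+1})$. By \eqref{eq:Brip} these weights are within $\delta\Delta$ of $S_j,T_j$. Lemma~\ref{lem:weighted}(b) now gives $\Delta\le Ct+C\delta\Delta$. So again $\Delta\le C\tau$, provided $\delta_0$ is small.

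In \eqref{eq:cross}, the first chain bounds $G(M)$ from above and the second bounds it from below. Therefore
\[
G(M)=G(M_0)\Big(\prod_jx_j\Big)^{1/k}\big(1+O(\delta\tau^2)\big).
\]
Next, $x_j=\nuc M(1+O(\delta\tau))$. For $t\ge1/2$ this holds because the weights are within $\delta$ of $I$. For $t<1/2$ it follows from Lemma~\ref{lem:weighted}(c) with $S'=I$, $T'=I$, since $\nuc M\ge1/2$. The geometric and arithmetic means of the $x_j$ thus agree up to a factor $1+O(\delta^2\tau^2)$. This proves part 1.

Lemma~\ref{lem:weighted}(c) also gives $N(M)-N(M_0)=\nuc M-1+O(\delta t)$. Part 2 follows, because $N(M_0)=G(M_0)$ and $\tau^2\nuc M\le\tau^2(1+t)\le2t\tau$.
\end{proof}

\section{Results for Gaussian Measurements}

Section~\ref{sec:coarse} proves Theorem~\ref{thm:coarse}. The proof of Theorem~\ref{thm:exact} then has three parts.
\begin{enumerate}
\item Section~\ref{sec:limit} identifies the tangent norm at $M^*$ and a dual certificate of size $\sigma$.
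\item Section~\ref{sec:fail} shows that $M^*$ does not minimize this norm when $\sigma>\sigma_c$.
\item Section~\ref{sec:succeed} shows that for $\sigma<\sigma_c$ the norm grows quadratically with an absolute constant, even arbitrarily close to the threshold. This absorbs the error in Theorem~\ref{thm:rip}.
\end{enumerate}

\subsection{The Threshold to Leading Order}\label{sec:coarse}

\begin{proof}[Proof of Theorem~\ref{thm:coarse}]
We use \eqref{eq:gordon} with $s=\sqrt{2\bar d}$. The unit rank-one matrices have width at most $\sqrt{d_0}+\sqrt{d_L}$, so RIP holds with $\delta=O(\sqrt{\bar d/n})$. Part 2 of Theorem~\ref{thm:rip} then holds at $M_0=M^*$ with $C\delta$ replaced by $\eta=C_1\sqrt{\bar d/n}\le1/20$. Let $H_0=UV^\top/\sqrt r$, so that $f(H-uH_0)=f(H)-u\sqrt r$. Let $m=\max_{H\in\mathcal S_0}\ip{A_1}H$. Since $-H_0\in\mathcal S_0$, we have $\mathbb E\,m_-\le1/2$.

\emph{Success.} If $G(M^*+H)\le G(M^*)$, then $f(H)\le\nuc{M^*+H}-\nuc{M^*}\le\eta\rn H$. Let $\mathcal S_+$ be the set of unit matrices with $f(H)\le\eta\rn H$. By \eqref{eq:rn} they satisfy $f(H-5\eta H_0)\le0$, so $w(\mathcal S_+)\le(1+5\eta)(w+1)$. If $\sqrt n\ge w+C\sqrt{\bar d}$, this is at most $w+1+5C_1\sqrt{\bar d}$. For large $C$, \eqref{eq:gordon} shows that $\mathcal S_+$ misses $\ker\A$. Hence $M^*$ is the unique interpolant minimizing $G$.

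\emph{Failure.} Let $\mathcal S_-$ consist of the normalizations of $H-10\eta H_0$ for $H\in\mathcal S_0$. By \eqref{eq:rn} it lies in the convex set $\{f+\eta\rn\cdot<0\}$. Moreover,
\[
w(\mathcal S_-)\ge\mathbb E\big[(1-10\eta)m_+-2m_--|\ip{A_1}{H_0}|\big]\ge(1-10\eta)w-2 .
\]
If $w\ge\sqrt n+C\sqrt{\bar d}$, the last bound in \eqref{eq:gordon} is positive. By separation, $0\in\A(\operatorname{conv}\mathcal S_-)$. So some $H\in\ker\A$ has $f(H)<-\eta\rn H$, and $G(M^*+uH)<G(M^*)$ for small $u>0$.
\end{proof}

For square matrices and fixed $r$ we have $w^2=(6r+o(1))d$. Indeed, $H\in\mathcal S_0$ with $\|H_{11}\|_F=u$ has $\nuc{H_{22}}\le u\sqrt r$. Hence $\ip{A_1}H\le(2u+\sqrt{2(1-u^2)}+o(1))\sqrt{rd}$, which is at most $\sqrt{(6+o(1))rd}$. This value is approached by taking $H_{11}=-uI/\sqrt r$, aligning the off-diagonal blocks with those of $A_1$, and spreading $H_{22}$ over the top $\lfloor\sqrt d\rfloor$ singular pairs of $(A_1)_{22}$. The proof above, with $\eta\to0$ and $s=d^{1/4}$, therefore gives the threshold $6r$ for the nuclear norm. By Lemma~\ref{lem:weighted}(c) it gives the same threshold for $L=2$, where $G=N_{\Phi(I/d),\Phi^*(I/d)}$ has weights $I+o(1)$.

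\subsection{The Limiting Norm and Its Certificate}\label{sec:limit}

From now on we work in the setting of Theorem~\ref{thm:exact}, with $\Sigma=\operatorname{diag}(p)$. All assertions hold with probability tending to one. Matrix errors $o(1)$ are in spectral norm, and all $o(1)$ terms are uniform in the matrices and vectors being quantified over.

Let $S$ be $\Phi(V\Sigma V^\top)$ with its $11$ block, which is $I+o(1)$, replaced by $I$. Define $T$ from $\Phi^*(U\Sigma U^\top)$ in the same way. Both are admissible by (MP), as $\alpha>2$. Both are measurable with respect to $\mathcal F$, the $\sigma$-field generated by the entries of the $A_i$ outside their $22$ blocks. Put
\[
(\hat S_j,\hat T_j)=\begin{cases}(I,T),&j=1,\\(S,T),&1<j<k,\\(S,I),&j=k,\end{cases}
\qquad \hat N=\frac1k\sum_jN_{\hat S_j,\hat T_j},\qquad J=\frac1k\sum_j\hat S_jUV^\top\hat T_j .
\]
Then $\hat N(M^*)=1$, and the blocks of $J$ are
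\[
J_{11}=I,\qquad J_{21}=\theta S_{21},\qquad J_{12}=\theta T_{12},\qquad J_{22}=\tfrac{L-3}kS_{21}T_{12}.
\]

\begin{lemma}\label{lem:limit}
\begin{enumerate}
\item[(a)] $M^*$ has an optimal chain with admissible weights, and its tangent norm satisfies $N(M)-N(M^*)=\hat N(M)-1+o(1)\rn{M-M^*}$.
\item[(b)] Let $\lambda^0$ be the shortest vector for which $\A^*\lambda^0$ agrees with $J$ outside the $22$ block. Then $d\|\lambda^0\|^2\to\sigma^2(\alpha)$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:limit}. The term $-2\theta$ in \eqref{eq:sigma} comes from the correlation between the weights and the measurements. It is responsible for the gain at depth three.

For $\lambda\ne0$ let $\Gamma_\lambda=(\A^*\lambda)_{22}/(\sqrt d\|\lambda\|)$. If $\lambda$ is $\mathcal F$-measurable, then $\Gamma_\lambda$ is independent of $\mathcal F$ and has i.i.d.\ $\mathcal N(0,1/d)$ entries. A superscript $\perp$ denotes a Schur complement, as in $S^\perp=S_{22}-S_{21}S_{12}$. The matrices $S^\perp,T^\perp$ are admissible and have the limiting spectral law $\mu$ of (MP).

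Given $\rho>0$, let $\rho_1=\rho$, $\rho_k=1/\rho$, and $\rho_j=1$ otherwise. With $\beta$ as in \eqref{eq:psi} and $h(s)=\rho/k+\beta s$, put
\[
\tilde S=\frac1k\sum_j\rho_j\hat S_j^\perp=h(S^\perp),\qquad \tilde T=\frac1k\sum_j\rho_j^{-1}\hat T_j^\perp=h(T^\perp).
\]
Substituting $z=(a-\rho/k)/\beta$ and $m=\beta/v$ in (MP) shows that
\begin{equation}\label{eq:av}
a<\min h(\operatorname{supp}\mu)\quad\text{and}\quad \frac1v=\int\frac{d\mu}{h-a}\qquad\Longrightarrow\qquad av=\psi(\rho,v).
\end{equation}

\subsection{Failure below the Threshold}\label{sec:fail}

\begin{proof}[Proof of Theorem~\ref{thm:exact}, part 1]
Since $\alpha<\alpha^*$, we can fix $\rho$ with $\sup_v\psi(\rho,v)<\sigma^2$. Let $x_+$ be the right edge of the limit law in (CH) for $\tilde S,\tilde T$. By (CH) and \eqref{eq:av}, every $x>x_+$ satisfies $1/x=\psi(\rho,v)$ for some $v$. So there is a number $\zeta$ with $1/\sigma<\zeta<\sqrt{x_+}$. Writing $s_i$ for the $i$th largest singular value, we claim that
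\begin{equation}\label{eq:uniform}
s_{r+1}(\tilde S^{-1/2}\Gamma_\lambda\tilde T^{-1/2})>\zeta\qquad\text{for all }\lambda\ne0 .
\end{equation}
Condition on $\mathcal F$, and let $\varphi(\Gamma)^2=\sum_{i>r}(s_i(\tilde S^{-1/2}\Gamma\tilde T^{-1/2})-\zeta)_+^2$. The function $\varphi$ is $O(1)$-Lipschitz in Frobenius norm. For a fixed unit $\lambda$, (CH) shows that the median of $\varphi(\Gamma_\lambda)$ is at least $2\gamma\sqrt d$, with $\gamma>0$ independent of $d$. Gaussian concentration gives $\varphi(\Gamma_\lambda)\ge\gamma\sqrt d$ except with probability $e^{-\Omega(d^2)}$. The map $\lambda\mapsto\Gamma_\lambda$ is $2\sqrt d$-Lipschitz on the unit sphere, because a $(d-r)^2\times n$ standard Gaussian matrix has norm at most $2d$. A union bound over a net of small constant mesh, which has $e^{O(d)}$ points, proves \eqref{eq:uniform}.

Suppose that $M^*$ minimizes $G$ on $M^*+\ker\A$. By \eqref{eq:local} and convexity it also minimizes $N$ there. By Lemma~\ref{lem:limit}(a), it minimizes $\hat N(M)+\varepsilon_d\nuc{M-M^*}$ there for some $\varepsilon_d\to0$. Hence some $\A^*\lambda$ is within $o(1)$ of $\partial\hat N(M^*)$.

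The matrices $\hat S_j^{1/2}U$ and $\hat T_j^{1/2}V$ have orthonormal columns. So a subgradient of $N_{\hat S_j,\hat T_j}$ at $M^*$ has the form $\hat S_jUV^\top\hat T_j+\hat S_j^{1/2}O\hat T_j^{1/2}$, where $\|O\|\le1$ and the second term vanishes outside its $22$ block $\Theta_j$. Minimizing over the first $r$ coordinates of the test vectors gives
\[
x^\top\Theta_jy\le\big(x^\top\hat S_j^\perp x\cdot y^\top\hat T_j^\perp y\big)^{1/2}\le\tfrac12\big(\rho_jx^\top\hat S_j^\perp x+\rho_j^{-1}y^\top\hat T_j^\perp y\big).
\]
Averaging over $j$, we find $\A^*\lambda=J+(0\oplus\Theta')+o(1)$ with $\|\tilde S^{-1/2}\Theta'\tilde T^{-1/2}\|\le1$.

Outside the $22$ block, the error has rank at most $2r$ and hence Frobenius norm $o(1)$. Since $\alpha>2r$, the least singular value of $\A$ on $\{H_{22}=0\}$ is of order $\sqrt d$. Lemma~\ref{lem:limit}(b) therefore gives $\sqrt d\|\lambda\|\ge\sigma-o(1)$. As $\operatorname{rank}J_{22}\le r$, the $22$ block now yields $s_{r+1}(\tilde S^{-1/2}\Gamma_\lambda\tilde T^{-1/2})\le1/\sigma+o(1)$. This contradicts \eqref{eq:uniform}.
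\end{proof}

\subsection{Recovery above the Threshold}\label{sec:succeed}

Since $\psi(1,v)\le v(1-v)$, we have $\sigma_c^2\le1/4$. Since $\theta^2rq-2\theta>-1$, the inequality $\sigma^2<1/4$ forces $\alpha^2-6r\alpha+8>0$. For $r\ge2$ this is false on $(2r,5r]$, which proves $\alpha^*\ge5r$.

Now assume $\alpha>\max\{\alpha^*,\alpha_0\}$ with $\alpha_0\geq 5$. Then $\sigma<\sigma_c\le1/2$ and $\alpha\ge5r$. Fix $\delta=C/\sqrt\alpha$ so that RIP holds and $S,T$ are within $\delta$ of $I$. The same bound then holds for $S^\perp,T^\perp$. By choosing $\alpha_0$ we can make $\delta$ smaller than any given absolute constant. Put $\Gamma=\Gamma_{\lambda^0}$, and define $\Theta$ and $\Lambda$ by
\[
\A^*\lambda^0=J+(0\oplus\Theta),\qquad \Theta=\sigma\Gamma-J_{22}+o(1),\qquad
\Lambda=\begin{pmatrix}\tilde S&-\Theta\\-\Theta^\top&\tilde T\end{pmatrix}.
\]
For a vertically stacked matrix $R=(X;Y)$ write $\Lambda[R]=\tr(R^\top\Lambda R)$. Let $D=S^\perp-\rho^2I$, $D'=T^\perp-\rho^2I$, and $e(x,y)=(x^\top Dx)^2+(y^\top D'y)^2$.

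\begin{lemma}\label{lem:rankone}
There are $\rho=1+O(\delta)$ and $\gamma>0$, independent of $d$, such that all unit vectors $x,y$ satisfy
$\Lambda[(x;y)]\ge\gamma+c\,\delta^{-2}e(x,y)$.
\end{lemma}

This is proved in Appendix~\ref{app:rankone}. A sum of weighted nuclear norms cannot in general be tested on rank-one matrices alone. The large coefficient $\delta^{-2}$ is what allows us to pass to all ranks.

\begin{lemma}[Growth]\label{lem:growth}
Let $H\in\ker\A$, $t=\rn H$ and $g=\hat N(M^*+H)-1$. Then $g\ge c\gamma t$ and $g\ge c\,t\min\{1,t\}$.
\end{lemma}

\begin{proof}
Write $M=M^*+H$ and $K=H_{22}$. The unit matrices whose $22$ block has nuclear norm at most $\sqrt r/4$ have width at most $(\sqrt2+\frac12)\sqrt{rd}$. Since $\alpha\ge5r$, they miss $\ker\A$ by \eqref{eq:gordon}. With \eqref{eq:rn} this gives
\begin{equation}\label{eq:kernel}
t\le11\nuc K .
\end{equation}

\emph{Step 1: passing to all ranks.} Consider admissible weights $(S',T')=(\omega I+c_1D,\ \omega I+c_2D')$ with $|c_1|,|c_2|\le2$ and $S',T'\succeq I/4$. The identity $2\sqrt{uu'}=u+u'-(u-u')^2/(\sqrt u+\sqrt{u'})^2$ gives, for unit $x,y$,
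\begin{equation}\label{eq:gm}
(x^\top S'x\cdot y^\top T'y)^{1/2}\ge\tfrac12(x^\top S'x+y^\top T'y)-4e(x,y).
\end{equation}
Apply this to $(\tilde S,\tilde T)$. Lemma~\ref{lem:rankone} gives $x^\top\Theta y\le(x^\top\tilde Sx\cdot y^\top\tilde Ty)^{1/2}$, so $\Lambda\succeq0$.

Let $K=X_0Y_0^\top$ be a factorization of full column rank with $X_0^\top X_0=Y_0^\top Y_0$, and let $R_0=(X_0;Y_0)$. We write $\ell(R)$ for the value of $\ell$ at the Gram pair of $R$. An optimal factorization for $N_{S',T'}(K)$ has the form $(X_0\Xi,Y_0\Xi^{-\top})$. Let $(u_l,z_l)$ be the orthonormal eigenpairs of $\Xi\Xi^\top$, and put $x_l=X_0z_l$ and $y_l=Y_0z_l$. Then $\|x_l\|=\|y_l\|$. By AM--GM, \eqref{eq:gm} and Lemma~\ref{lem:rankone}, applied to each normalized pair $(x_l,y_l)$,
\begin{equation}\label{eq:allranks}
N_{S',T'}(K)=\tfrac12\sum_l\big(u_l\,x_l^\top S'x_l+u_l^{-1}y_l^\top T'y_l\big)\ge\ell_{S',T'}(R_0)-C\delta^2\Lambda[R_0].
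\end{equation}
The same lemma gives $\Lambda[R_0]\ge\gamma\nuc K$.

\emph{Step 2: linear growth.} Fix $j$, and let $M=XY^\top$ have Gram pair $Z_{\hat S_j,\hat T_j}(M)$. Split $X=(X_1;X_2)$ and $Y=(Y_1;Y_2)$ after $r$ rows. Put
\[
R_j=(\rho_j^{-1/2}X_2;\ \rho_j^{1/2}Y_2),\qquad \ell_j=\ell_{\rho_j\hat S_j^\perp,\ \rho_j^{-1}\hat T_j^\perp},\qquad \tilde\ell=\frac1k\sum_j\ell_j=\ell_{\tilde S,\tilde T}.
\]
Each $R_j$ is a factorization of $K$. We have $\hat S_j=\hat S_jUU^\top\hat S_j+(0\oplus\hat S_j^\perp)$, and likewise for $\hat T_j$. Hence
\[
N_{\hat S_j,\hat T_j}(M)=\ip{\hat S_jUV^\top\hat T_j}M+\tfrac12\|U^\top\hat S_jX-V^\top\hat T_jY\|_F^2+\ell_j(R_j).
\]
Also $\ip JM+\ip\Theta K=\ip{\A^*\lambda^0}{M^*}=1$. Thus $g\ge\frac1k\sum_j\ell_j(R_j)-\ip\Theta K$.

The weights of $\ell_j-\frac12\tilde\ell$ have the form required in Step 1. So \eqref{eq:allranks} gives
\[
(\ell_j-\tfrac12\tilde\ell)(R_j)\ge(\ell_j-\tfrac12\tilde\ell)(R_0)-C\delta^2\Lambda[R_0].
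\]
Average over $j$, and use that $\tilde\ell(R)-\ip\Theta K=\frac12\Lambda[R]$ for every factorization $R$ of $K$. For small $\delta$ this yields
\begin{equation}\label{eq:gap}
g\ge\frac1{4k}\sum_j\Lambda[R_j]+\frac18\Lambda[R_0].
\end{equation}
With \eqref{eq:kernel}, we get $g\ge\gamma t/88$.

\emph{Step 3: the off-diagonal blocks.} By convexity it remains to prove $g\ge ct^2$ for $t\le1$. By \eqref{eq:gap}, some $j$ has $\Lambda[R_j]\le4g$. Since $0\preceq\Lambda\preceq CI$ and $\|Y_1\|_F\le C$, we get $\nuc{\Lambda R_jY_1^\top}\le C\sqrt g$. Here
\[
R_jY_1^\top=(\rho_j^{-1/2}H_{21};\ \rho_j^{1/2}P_{21}),\qquad P_{21}=Y_2Y_1^\top,
\]
and $\nuc{P_{21}}\le Ct$ by Lemma~\ref{lem:weighted}(b). Up to errors $O(\delta)$ we may replace $\tilde S,\tilde T,\Theta,\rho_j$ by $I,I,\sigma\Gamma,1$. So both $H_{21}-\sigma\Gamma P_{21}$ and $P_{21}-\sigma\Gamma^\top H_{21}$ have nuclear norm at most $C(\sqrt g+\delta t)$. The same is then true of $(I-\sigma^2\Gamma\Gamma^\top)H_{21}$.

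Fix a small absolute $\eta>0$, and let $\Pi$ project onto the top $\lfloor\eta d\rfloor$ left singular vectors of $\Gamma$. By the quarter-circle law, the other singular values are at most $2-c_\eta$. As $\sigma\le1/2$,
\begin{equation}\label{eq:off}
\nuc{(I-\Pi)H_{21}}\le C_\eta(\sqrt g+\delta t).
\end{equation}
The analogous bound holds for $H_{12}$ and the right singular vectors.

\emph{Step 4: quadratic growth.} We use a second certificate. Let $\lambda^1_i=\frac1n\tr(A_i)_{11}$ and $J'=\A^*\lambda^1$. Then $J'_{11}=I+o(1)$. Given the $11$ blocks, the other entries of $J'$ are independent centered Gaussians of variance $(r+o(1))/n$. Since $\alpha\ge5r$, we have $\|J'_{22}\|\le0.9$ and $\|J'_{21}\|\le1$. The block $J'_{21}$ is $\mathcal F$-measurable and so independent of $\Pi$, which gives $\|\Pi J'_{21}\|\le\sqrt\eta$. By \eqref{eq:off},
\[
|\ip{J'_{21}}{H_{21}}|\le\sqrt\eta\,t+C_\eta(\sqrt g+\delta t),
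\]
and likewise for the $12$ block. Now $\ip{J'}H=0$ and \eqref{eq:kernel} give
\[
f(H)\ge t/110-2\sqrt\eta\,t-2C_\eta(\sqrt g+\delta t)-o(1)t .
\]
On the other hand, $f(H)\le\nuc M-1\le g+C\delta t$ by Lemma~\ref{lem:weighted}(c). Choosing first $\eta$ and then $\delta$ small, we obtain $t\le C(g+\sqrt g)$. Hence $g\ge ct^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}, part 2]
Let $0\ne H\in\ker\A$, $t=\rn H$ and $\tau=\min\{1,t\}$. Theorem~\ref{thm:rip}, Lemma~\ref{lem:limit}(a) and Lemma~\ref{lem:growth} give
\[
G(M^*+H)-G(M^*)\ge g-o(1)t-C\delta t\tau\ge\big(\tfrac12c\gamma-o(1)\big)t+\big(\tfrac12c-C\delta\big)t\tau>0 .
\]
So $M^*$ is the unique interpolant minimizing $F$, and $F(M^*)$ is attained by Lemma~\ref{lem:chain}.
\end{proof}

Corollary~\ref{cor:depth} is a calculation with \eqref{eq:sigma} and \eqref{eq:psi}, carried out in Appendix~\ref{app:depth}.

\section{Conclusion and Future Directions}

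Under RIP, the Hessian-trace regularizer agrees with an average of weighted nuclear norms up to a quadratic error. The weights do not affect the leading-order phase transition when the rank grows. At fixed rank they move it, in a direction that depends on the depth and the spectrum.

We have not computed $r_0$. For the finitely many ranks below it, we prove failure for $2r<\alpha<\alpha^*$, but success only above $\max\{\alpha^*,\alpha_0\}$. The exact constant is established only for square targets. Our results concern global minimizers of the Hessian trace, and whether label noise SGD has the same threshold remains open.

\appendix

\section{Proof of Lemma~\ref{lem:weighted}}\label{app:weighted}

(a) A change of variables reduces the claim to identity weights, at the cost of absolute constants. Let $K=XY^\top$ have Gram pair $Z$, and let $O$ be its polar factor, so that $\|O\|\le1$ and $KO^\top=(KK^\top)^{1/2}$. Then
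\[
\|X-OY\|_F^2\le2(\ell_{I,I}(Z)-\nuc K),\qquad XX^\top-(KK^\top)^{1/2}=X(X-OY)^\top .
\]
The last matrix has nuclear norm at most $\|X\|_F\|X-OY\|_F$. The same argument applies to $YY^\top$. The balanced singular value factorization attains $\nuc K$.

(b) First keep the weights fixed. Let $K,K_0$ be the weighted versions of $M,M_0$, and let $\Delta=(KK^\top)^{1/2}-(K_0K_0^\top)^{1/2}$. The Araki--Yamagami inequality \citep{ay} states that $\|\Delta\|_F\le\sqrt2\|K-K_0\|_F$; rectangular matrices may be padded with zeros. Since $\Delta$ has at most $r$ negative eigenvalues,
\[
\nuc\Delta=\tr\Delta+2\tr\Delta_-\le\nuc{K-K_0}+2\sqrt{2r}\,\|K-K_0\|_F\le C\rn{M-M_0}.
\]
The other Gram matrix is treated in the same way.

Next keep $M_0$ fixed, and let $Z,Z'$ minimize $\ell=\ell_{S,T}$ and $\ell'=\ell_{S',T'}$. Then
\[
\ell(Z')-\ell(Z)\le(\ell-\ell')(Z'-Z)\le\eta\nuc{Z'-Z}.
\]
Part (a) gives $\nuc{Z'-Z}\le C\eta\nuc{M_0}$. The triangle inequality completes the proof.

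(c) By (a), $N_{S,T}(M)$ is a minimum of linear functions of $(T,S)$, with a unique minimizer that depends continuously on $(T,S)$. Its gradient in $(T,S)$ is therefore $\frac12Z_{S,T}(M)$. Integrate the difference of the gradients at $M$ and $M_0$ along the segment between the two pairs of weights, and apply (b) with equal weights. \qed

\section{Other Omitted Proofs}

\subsection{Proof of Lemma~\ref{lem:limit}}\label{app:limit}

(a) By the proof of Lemma~\ref{lem:chain}, it suffices to consider Gram pairs of $M^*$ supported on the ranges of $V$ and $U$. These spaces have fixed dimension. The law of large numbers gives $B(P,Q)=(1+o(1))\tr P\tr Q$ uniformly over such $P,Q\succeq0$, and also when one argument is $I/d$. Normalize $\tr P_j=\tr Q_j$. An optimal chain then exists by compactness, and it has $\prod_j\tr P_j^0\tr Q_j^0\le1+o(1)$. Each factor is at least $\nuc{M^*}^2=1$. So Lemma~\ref{lem:weighted}(a) gives
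\[
(P_j^0,Q_j^0)=(V\Sigma V^\top,U\Sigma U^\top)+o(1).
\]
The matrices $\Phi(VV^\top)$ and $\Phi^*(UU^\top)$ have bounded norm. The matrices $\Phi(I/d)$ and $\Phi^*(I/d)$ are Wishart matrices with $nd$ samples, so they equal $I+o(1)$. Hence $(S_j,T_j)=(\hat S_j,\hat T_j)+o(1)$. Also $G(M^*)$ and $N_j(M^*)$ tend to one. Lemma~\ref{lem:weighted}(c) gives the claim.

(b) Condition on the $11$ blocks, and let $\mathcal V\subset\R^n$ be spanned by the $r^2$ vectors of their entries. Write $\lambda^0=\lambda'+\lambda''$ with $\lambda'\in\mathcal V$ and $\lambda''\perp\mathcal V$. The equation $(\A^*\lambda^0)_{11}=I$ determines $\lambda'$. The spanning vectors have Gram matrix $n(I+o(1))$. So $\lambda'$ is within $o(n^{-1/2})$ of the vector $(\frac1n\tr(A_i)_{11})_i$, and $d\|\lambda'\|^2\to r/\alpha$.

The equations for the $21$ block read
\[
\sum_i\lambda_i''(A_i)_{21}=\sum_i(A_i)_{21}C_i,\qquad C_i=\frac\theta n\,\Sigma\,(A_i)_{11}^\top-\lambda_i'I .
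\]
The right side has $d-r$ i.i.d.\ Gaussian rows. With $\Xi$ a standard Gaussian $r\times r$ matrix, their expected squared norm is
\[
\sum_i\|C_i\|_F^2=\frac{\mathbb E\|\theta\Sigma\Xi^\top-(\tr\Xi)I\|_F^2+o(1)}n=\frac{\theta^2rq-2\theta+r^2+o(1)}n .
\]
The $12$ block is symmetric. Thus the vector $z$ of all right sides has $\|z\|^2\to2(r^2+\theta^2rq-2\theta)/\alpha$.

Each entry of $C_i$, viewed as a vector indexed by $i$, lies in $\mathcal V$. So $z$ depends only on the projections onto $\mathcal V$ of the off-diagonal entry vectors. The left sides depend only on their independent projections onto $\mathcal V^\perp$. Hence $\lambda''$ is the shortest solution of $2r(d-r)$ standard Gaussian equations in $n-r^2$ unknowns with an independent right side. Its squared norm is $\|z\|^2$ divided by a chi-square variable with $n-r^2-2r(d-r)+1$ degrees of freedom. Adding $d\|\lambda'\|^2$ and $d\|\lambda''\|^2$ gives \eqref{eq:sigma}. \qed

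\subsection{Proof of Lemma~\ref{lem:rankone}}\label{app:rankone}

\emph{Choice of $\rho$.} Rewrite \eqref{eq:psi} as
\begin{equation}\label{eq:psi2}
\psi(\rho,v)=v(h(1)-v)-\sum_l\frac{\beta^2p_l^2v}{\alpha v+\beta p_l},\qquad h(1)=1+\frac{\rho+1/\rho-2}k .
\end{equation}
The sum lies in $[0,\beta^2q/\alpha]$. For $\rho^2\in[1-\delta,1+\delta]$, all maximizers in $v$ therefore equal $\frac12+O(\delta)$. In that range $\psi$ is strictly concave in $v$ and $\psi/v$ is strictly decreasing. So the maximizer $v$ is unique and continuous in $\rho$.

Put $a=\psi(\rho,v)/v=\frac12+O(\delta)$. The number $v'=(\int\frac{d\mu}{h-a})^{-1}$ is also $\frac12+O(\delta)$, and \eqref{eq:av} gives $\psi(\rho,v')/v'=a$. Hence $v'=v$. The mean of $s$ under the probability measure proportional to $(h(s)-a)^{-2}d\mu(s)$ is continuous in $\rho$ and lies in $[1-\delta,1+\delta]$. By the intermediate value theorem it equals $\rho^2$ for some $\rho$ in our range. For this $\rho$,
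\begin{equation}\label{eq:saddle}
\int\frac{d\mu}{h-a}=\frac1v,\qquad\int\frac{s-\rho^2}{(h(s)-a)^2}\,d\mu(s)=0,\qquad \gamma:=a-\frac{\sigma^2}v>0 .
\end{equation}
The last inequality holds because $av=\sup_{u}\psi(\rho,u)\ge\sigma_c^2>\sigma^2$.

\emph{Comparison.} Condition on $\mathcal F$. We have $2|x^\top J_{22}y|\le\|S_{12}x\|^2+\|T_{12}y\|^2$. Define
\[
\phi(x)=x^\top(\tilde S-S_{21}S_{12})x-c\,\delta^{-2}(x^\top Dx)^2,
\]
and define $\phi'(y)$ in the same way from $T$. It suffices to prove
\begin{equation}\label{eq:sup}
\sup_{\|x\|=\|y\|=1}\big[2\sigma x^\top\Gamma y-\phi(x)-\phi'(y)\big]\le-2\gamma+o(1).
\end{equation}
For unit vectors, $\|xy^\top-x'y'^\top\|_F^2\le\|x-x'\|^2+\|y-y'\|^2$. By Sudakov--Fernique, the mean of the supremum is at most
\[
\mathbb E\sup_x[2\sigma\xi^\top x-\phi(x)]+\mathbb E\sup_y[2\sigma\xi^\top y-\phi'(y)],\qquad\xi\sim\mathcal N(0,I/d).
\]
All three suprema concentrate within $O(d^{-1/2})$ of their means. So it is enough to bound the last two in probability.

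Let $\Omega=\tilde S-S_{21}S_{12}-aI\succeq I/3$ and $x_0=\sigma\Omega^{-1}\xi$. Gaussian quadratic forms concentrate, and the term $S_{21}S_{12}$ of rank at most $r$ does not affect normalized traces in the limit. Hence \eqref{eq:saddle} gives $\xi^\top\Omega^{-1}\xi\to1/v$ and $x_0^\top Dx_0\to0$. Also $\|x_0\|\le2$ and $\|D\|\le2\delta$, so $|x^\top Dx|\le6\delta\|x-x_0\|+o(1)$ for unit $x$. Completing the square,
\begin{align*}
2\sigma\xi^\top x-\phi(x)&=-a+\sigma^2\xi^\top\Omega^{-1}\xi-(x-x_0)^\top\Omega(x-x_0)+c\,\delta^{-2}(x^\top Dx)^2\\
&\le-\gamma-(\tfrac13-72c)\|x-x_0\|^2+o(1).
\end{align*}
Take $c=1/216$. The same bound holds for $y$, which proves \eqref{eq:sup}. \qed

\subsection{Proof of Corollary~\ref{cor:depth}}\label{app:depth}

Let $\alpha\ge5r$ be large and $\varepsilon=q/\alpha\le1/16$. We first show that
\begin{equation}\label{eq:expand}
\sigma_c^2=\tfrac14-\theta^2q/\alpha+O(q/\alpha^2).
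\end{equation}
For the upper bound take $\rho=1$ in \eqref{eq:psi2}. Maximizers have $v\ge1/4$, and there the sum is $\theta^2\varepsilon+O(q/\alpha^2)$. For the lower bound, $\sup_v\psi\ge h(1)^2/4-\varepsilon\beta^2$ for every $\rho$. If $\rho\ge1$, this is at least $\frac14-\varepsilon\theta^2$. Otherwise put $x=1/\rho-1$ and $y=x/k$, so that $\beta=\theta+y$ and $h(1)=1+x^2/(k(1+x))$. The excess over $\frac14-\varepsilon\theta^2$ is at least
\[
\frac{x^2/4-3\varepsilon x}k\ge-9\varepsilon^2\quad(x\le1),\qquad\qquad \frac y4+\frac{y^2}{16}-\varepsilon(2y+y^2)\ge0\quad(x\ge1).
\]
This proves \eqref{eq:expand}.

Let $\kappa=\theta^2rq-2\theta$, so that $|\kappa|\le2rq$. The inequality $\sigma^2<\sigma_c^2$ is equivalent to
\[
\alpha>2r+\frac{r+2\kappa/\alpha}{\sigma_c^2}=6r+\frac{24\theta^2rq-16\theta}\alpha+O(q/r).
\]
This gives first $\alpha^*=6r+O(q)$, and then the stated expansion. If $L\ge5$, then $\theta\ge3/4$ and
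\[
4\theta^2q-\frac{8\theta}{3r}\ge4\theta q\Big(\theta-\frac23\Big)\ge\frac q4 ,
\]
which exceeds the error term once $r_0$ is large.

Finally let $L=3$ and $p_l=1/r$. Put $u=2\rho v$ and $u_0=1-1/(r\alpha)$. Then \eqref{eq:psi} becomes
\[
4\psi(\rho,v)-u_0=(u-u_0)\Big(1-\frac{u^2}{\rho^2(u+1-u_0)}\Big).
\]
The right side vanishes at $u=u_0$ for every $\rho$. For $\rho=u_0$ it is nonpositive for all $u>0$. Hence $\sigma_c^2=u_0/4$. Since $\sigma^2=(r\alpha-3/2)/(\alpha(\alpha-2r))$, the inequality $\sigma^2<\sigma_c^2$ is equivalent to
\[
\alpha^2-(6r+1/r)\alpha+8>0 .
\]
This polynomial is negative at $2r$ and equals $2$ at $6r$. So $\alpha^*$ is its larger root, and $\alpha^*<6r$. \qed

\end{document}
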